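\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Null}{Null}

\title{An Elementary Proof of the Eigenvalue Test for Strong Duality\\ of the Extended Trust Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Salahi and Taati on minimizing a quadratic function over the intersection of a ball and a half-space. The theorem decides strong duality from any optimal solution of a two-parameter eigenvalue problem, and recovers a global minimizer from an eigenvector when there is no gap. Our proof applies one compactness lemma twice, once for each parameter, and follows it each time by the intermediate value theorem. It needs no duality theorem, no rank-one decomposition and no prior result on trust region subproblems.
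\end{abstract}

\section{Introduction}
The subject of this paper is the extended trust region subproblem
\begin{align}
p^*:=\min\quad & f(x):=x^TAx-2a^Tx\notag\\
&\|x\|^2\le\Delta,\tag{eTRS}\\
&h(x):=b^Tx-c\le 0,\notag
\end{align}
with data $a,b\in\R^n$, $c\in\R$, $\Delta>0$ and a symmetric $n\times n$ matrix $A$ that is not positive definite. Its Lagrangian and its dual value are
\[
L(x,\mu,\lambda):=f(x)+\mu(\|x\|^2-\Delta)+\lambda h(x),\qquad
d^*:=\sup_{\mu,\lambda\ge0}\ \inf_{x\in\R^n}L(x,\mu,\lambda).
\]
Strong duality means that $p^*=d^*$.

Without the linear constraint, eTRS is the trust region subproblem (TRS). That problem has no duality gap, and Rendl and Wolkowicz \cite{RW} expressed its dual as a one-parameter eigenvalue problem. With the linear constraint a gap can occur. Conditions that exclude it are given in \cite{BE,HS,JL,Loc}. Ai and Zhang \cite{AZ} found a necessary and sufficient condition, in the wider setting of two quadratic constraints, by a case analysis of rank-one decompositions of an optimal solution of the semidefinite relaxation. Cheng and Martins \cite{CM} extended that method.

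Salahi and Taati \cite[Theorem 4]{ST} turned the condition of Ai and Zhang into a test on an optimal solution of a two-parameter eigenvalue problem, and showed how an eigenvector then gives a global minimizer. Their result is Theorem~\ref{main} below. Their proof uses the theorem of Ai and Zhang, the duality theorem of \cite{RW}, two further theorems of \cite{RW} on the easy and hard cases of TRS, and derivatives of the smallest eigenvalue. The sequel \cite{STW} relates the gap to the hard case, again by quoting \cite{AZ}.

The earlier work closest to our argument is that of Consolini and Locatelli \cite{CL} on the problem with two ellipsoidal constraints. They dualize one constraint and, using the theory of TRS, trace a gap to a TRS with exactly two solutions. This picture of the gap is the one in Step 2 of our proof, and we do not claim it as new. Sign and connectedness arguments are also familiar from the study of pairs of quadratic forms \cite{Yuan} and from minimax theory \cite{Ric}.

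Our contribution is the proof, which is simpler in two respects.
\begin{itemize}
\item[(i)] One lemma treats both parameters. Applied to the first, it gives the eigenvalue form of the dual. Applied to the second, it gives the test for a gap. Beyond elementary linear algebra, only compactness and the intermediate value theorem are used. The criterion of Ai and Zhang for eTRS becomes a corollary.
\item[(ii)] One identity, (\ref{id}) below, describes the minimizers of the dualized problem in all cases at once. It takes the place of the optimality conditions for TRS and of the analysis of the easy and hard cases. No eigenvalue is differentiated.
\end{itemize}

\noindent{\bf Notation}\\
We write $B:=\{x\in\R^n:\|x\|^2\le\Delta\}$, and $\partial B$ for the sphere that bounds $B$. Column vectors in $\R^{n+1}$ are written $y=(y_0,z)$ with $z\in\R^n$, and $\hat x:=(1,x)$. For a symmetric matrix $S$, the smallest eigenvalue is $\lmin(S)$, the null space is $\Null(S)$, and $S\succeq0$ means that $S$ is positive semidefinite.

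\section{Eigenvalue Form of the Lagrangian Dual}
In this section we show that $d^*$ is the value of the problem introduced in \cite{ST},
\begin{equation}\label{E}
\max_{t\in\R,\ \lambda\ge0}\ k(t,\lambda):=(\Delta+1)\lmin(D(t,\lambda))-t-\lambda c,\tag{E}
\end{equation}
where
\[
D(t,\lambda):=\begin{bmatrix}t&(-a+\frac\lambda2b)^T\\[2pt]-a+\frac\lambda2b&A\end{bmatrix}.
\]
Since $t$ and $A$ are diagonal blocks of this matrix,
\begin{equation}\label{blocks}
\lmin(D(t,\lambda))\le\min\{t,\lmin(A)\}\le\min\{t,0\}.
\end{equation}
In particular, the constraint $\lmin(D(t,\lambda))\le0$, which is first attached to (\ref{E}) in \cite{ST}, always holds.

Put $\mu:=-\lmin(D(t,\lambda))\ge0$, so that $D(t,\lambda)+\mu I\succeq0$. From $\hat x^TD(t,\lambda)\hat x=t+f(x)+\lambda b^Tx$ we get, for all $x\in\R^n$,
\begin{equation}\label{id}
f(x)+\lambda h(x)-k(t,\lambda)=\hat x^T\big(D(t,\lambda)+\mu I\big)\hat x+\mu\big(\Delta-\|x\|^2\big).
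\end{equation}
Thus $L(x,\mu,\lambda)\ge k(t,\lambda)$ for all $x$. Also $L(\cdot,\nu,\lambda)\le f+\lambda h$ on $B$ for every $\nu\ge0$. Hence
\begin{equation}\label{weak}
k(t,\lambda)\ \le\ \sup_{\nu\ge0}\ \inf_{x\in\R^n}L(x,\nu,\lambda)\ \le\ \varphi(\lambda):=\min_{x\in B}\,\big(f(x)+\lambda h(x)\big).
\end{equation}

We need two tools, and each will be used twice. The first is a geometric fact.
\begin{itemize}
\item[($*$)] A nonempty intersection of a sphere with an affine subspace is connected, unless the subspace is a line and the intersection is a pair of points.
\end{itemize}
Indeed, the intersection is a single point or a sphere in that subspace. The second tool is an elementary case of Danskin's theorem \cite{Dan}, which we prove directly.

\begin{lemma}\label{sign}
Let $u,v$ be continuous functions on a nonempty compact set $K\subset\R^m$. Suppose that $s^*$ maximizes $\psi(s):=\min_K(u+sv)$ over an interval $J$, and let $Z$ be the set of minimizers of $u+s^*v$ on $K$. If $s^*$ is not the right endpoint of $J$, then $v\le0$ at some point of $Z$. If $s^*$ is not the left endpoint of $J$, then $v\ge0$ at some point of $Z$.
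\end{lemma}

\begin{proof}
For $s\in J$ let $x_s\in K$ attain $\psi(s)$. Then
\[
u(x_s)+s\,v(x_s)\ \le\ \psi(s^*)\ \le\ u(x_s)+s^*v(x_s),
\]
so $(s-s^*)v(x_s)\le0$. Let $s\to s^*$ from the right, respectively from the left, along a sequence for which $x_s$ converges. At the limit point $v$ has the required sign, and the first displayed inequality shows that this point is in $Z$.
\end{proof}

The first application is to the parameter $t$. It reproves the duality theorem of Rendl and Wolkowicz \cite{RW}, using their passage to a sphere in $\R^{n+1}$.

\begin{lemma}\label{dual}
For every $\lambda\ge0$ we have $\max_{t\in\R}k(t,\lambda)=\varphi(\lambda)$.
\end{lemma}

\begin{proof}
By (\ref{blocks}), $k(t,\lambda)+\lambda c\le\min\{\Delta t,-t\}$, so the continuous function $k(\cdot,\lambda)$ has a maximizer $\bar t$. Rayleigh's principle gives
\[
k(t,\lambda)=\min_{\|y\|^2=\Delta+1}\ \big(y^TD(0,\lambda)y-\lambda c+t\,(y_0^2-1)\big).
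\]
For $t=\bar t$ the minimizers are the points of this sphere in the eigenspace of $\lmin(D(\bar t,\lambda))$. By ($*$) they form a connected set or a pair $\pm y$. In both cases the values of $y_0^2-1$ on them form an interval, possibly a single point, and by Lemma~\ref{sign} this interval contains $0$. So, after a change of sign if necessary, some minimizer is $y=(1,x)$. Then $\|x\|^2=\Delta$ and $k(\bar t,\lambda)=f(x)+\lambda h(x)\ge\varphi(\lambda)$. The reverse inequality is (\ref{weak}).
\end{proof}

Lemma~\ref{dual} and (\ref{weak}) show that the three forms of the dual have the same value:
\begin{equation}\label{values}
\sup_{t\in\R,\ \lambda\ge0}k(t,\lambda)=d^*=\sup_{\lambda\ge0}\varphi(\lambda).
\end{equation}

\section{Strong Duality and Global Minimizers}
In this section we apply the same two tools to the parameter $\lambda$ and obtain the main result.

\begin{theorem}[Salahi and Taati \cite{ST}]\label{main}
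Take any optimal solution $(t^*,\lambda^*)$ of {\rm(\ref{E})}, write $D^*:=D(t^*,\lambda^*)$, and take any unit eigenvector $y=(y_0,z)$ of $D^*$ for $\lmin(D^*)$.
\begin{itemize}
\item[1.] If $\lmin(D^*)<\lmin(A)$, then $p^*=d^*$, $y_0\ne0$, and $z/y_0$ is a global minimizer of eTRS.
\item[2.] Suppose that $\lmin(D^*)=\lmin(A)$ and $y_0\neq0$.
\begin{itemize}
\item[2.1.] Assume that $\lambda^*>0$, that $\lmin(A)$ is negative and simple, and that the system
\[
(A-\lmin(A)I)x=a-\tfrac{\lambda^*}{2}b
\]
has solutions $x_1,x_2\in\partial B$ with $h(x_1)h(x_2)<0$. Then $p^*>d^*$.
\item[2.2.] In every other case $p^*=d^*$, and $z/y_0+w$ is a global minimizer of eTRS for some $w$ in the eigenspace of $A$ for $\lmin(A)$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{weak}) and (\ref{values}), $\lambda^*$ maximizes $\varphi$ on $[0,\infty)$, and $\varphi(\lambda^*)=k(t^*,\lambda^*)=d^*$. Let $Z\neq\emptyset$ be the set of minimizers of $f+\lambda^*h$ on $B$, and put
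\[
\mu:=-\lmin(D^*),\qquad H:=A+\mu I,\qquad r:=a-\tfrac{\lambda^*}2b,\qquad M:=\{x:Hx=r\}.
\]
By (\ref{blocks}), $\mu\ge0$ and $H\succeq0$.

\medskip\noindent{\bf Step 1. The set $Z$.}
At $(t^*,\lambda^*)$, the left side of (\ref{id}) vanishes at $x\in B$ exactly when $x\in Z$. Both terms on the right are nonnegative on $B$, so $Z$ is the subset of $B$ on which both vanish. The first term is a nonnegative convex quadratic function on $\R^n$ with gradient $2(Hx-r)$. It vanishes on $Z\ne\emptyset$, so its zeros are its minimizers, that is, the points of $M$. Therefore
\begin{equation}\label{Z}
Z=M\cap\partial B\quad\text{if }\mu>0,\qquad Z=M\cap B\quad\text{if }\mu=0.
\end{equation}

\medskip\noindent{\bf Step 2. The gap.}
Lemma~\ref{sign}, applied to $\varphi$, gives $x_-\in Z$ with $h(x_-)\le0$ and, if $\lambda^*>0$, also $x_+\in Z$ with $h(x_+)\ge0$. In particular eTRS is feasible, so $p^*$ is attained. Every feasible $x$ satisfies $f(x)\ge f(x)+\lambda^*h(x)\ge d^*$. Hence $p^*\ge d^*$, with equality if and only if some point satisfies
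\begin{equation}\label{opt}
x\in Z,\qquad h(x)\le0,\qquad\lambda^*h(x)=0,
\end{equation}
and any such point is a global minimizer.

Suppose that $p^*>d^*$. Then $\lambda^*>0$, since otherwise $x_-$ would satisfy (\ref{opt}). Moreover $h$ has no zero on $Z$, so $h(x_-)<0<h(x_+)$ and $Z$ is disconnected. As $M\cap B$ is convex, (\ref{Z}) and ($*$) show that $\mu>0$, that $M$ is a line, and that $x_\pm\in M\cap\partial B$. So $H\succeq0$ has a one-dimensional null space, which means that $\lmin(A)=-\mu<0$ is simple. Thus $\lmin(D^*)=\lmin(A)$ and the assumptions of 2.1 hold.

Conversely, suppose that $\lmin(D^*)=\lmin(A)$ and the assumptions of 2.1 hold. Then $\mu>0$ and $M$ is a line, so $Z=\{x_1,x_2\}$ by (\ref{Z}). At both points $\lambda^*h\ne0$, so (\ref{opt}) has no solution and $p^*>d^*$.

\medskip\noindent{\bf Step 3. The minimizer.}
In cases 1 and 2.2, Step 2 shows that $p^*=d^*$ and that a global minimizer lies in $Z\subset M$. The last $n$ rows of $(D^*+\mu I)y=0$ read $Hz=y_0r$. In case 1 the matrix $H$ is invertible, so $y_0=0$ would force $y=0$. Hence $y_0\ne0$ and $M=\{z/y_0\}$. In case 2.2 we have $M=z/y_0+\Null(A-\lmin(A)I)$.
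\end{proof}

\begin{remark}\label{slater}
The Slater condition, a standing assumption in \cite{ST}, was not used. It does ensure that (\ref{E}) has an optimal solution. Indeed, if $h<0$ somewhere on $B$, then the continuous function $\varphi$ tends to $-\infty$ as $\lambda\to\infty$, so it has a maximizer $\lambda^*\ge0$, and Lemma~\ref{dual} supplies $t^*$. An eigenvector with $y_0\ne0$, as required in case 2, always exists: by Step 1, $\hat x/\|\hat x\|$ is one for each $x\in Z$.
\end{remark}

\begin{remark}
In \cite{ST} the vector $w$ is called an eigenvector, and this must be read as allowing $w=0$. For example, let $n=1$, $A=-1$ and $a=b=c=\Delta=1$. The only global minimizer is $x=1$, and $p^*=-3=k(-1,2)$. So $(t^*,\lambda^*)=(-1,2)$ is optimal, $D^*=-I$, and case 2.2 applies. The eigenvector $y=(1,1)/\sqrt2$ forces $w=0$.
\end{remark}

The criterion on which the proof in \cite{ST} rests can now be deduced from the theorem.

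\begin{corollary}[Ai and Zhang \cite{AZ}, for eTRS]
Assume that $h<0$ somewhere on $B$. Then $p^*>d^*$ if and only if there are $\mu,\lambda>0$ such that $A+\mu I$ is positive semidefinite of rank $n-1$ and $(A+\mu I)x=a-\frac\lambda2b$ has solutions $x_1,x_2\in\partial B$ with $h(x_1)h(x_2)<0$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{main} and Remark~\ref{slater}. For sufficiency, note that $L(\cdot,\mu,\lambda)$ attains its minimum $\gamma$ exactly on the line through $x_1$ and $x_2$. For every $s\ge0$ we have $\varphi(s)\le\gamma+\min_i\,(s-\lambda)h(x_i)\le\gamma$, so $d^*\le\gamma$. A feasible $x$ satisfies $f(x)\ge L(x,\mu,\lambda)\ge\gamma$. Equality throughout would require both $x\in\{x_1,x_2\}$ and $h(x)=0$, which is impossible. Since $p^*$ is attained, $p^*>\gamma$.
\end{proof}

\section{Conclusions}
We have proved the theorem of Salahi and Taati from first principles, by using one argument for each parameter of the eigenvalue problem. At an interior optimal value of the parameter, the corresponding constraint function is nonpositive at one minimizer and nonnegative at one. It must then vanish at a minimizer, unless the minimizers are just two points. For $t$ the exception is harmless, because the two points are $\pm y$ and $y_0^2-1$ is even. For $\lambda$ the two points can lie strictly on opposite sides of the hyperplane $b^Tx=c$, and this is the only way in which strong duality fails.

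\end{document}
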